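\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\g}{{\bf g}}
\newcommand{\h}{{\bf h}}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\w}{{\bf w}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\mP}{{\mathbb P}}
\newcommand{\mS}{{\mathbb S}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}
\newcommand{\topic}[1]{\smallskip\noindent$\star$ \underline{\emph{#1}:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Phase retrieval with rank $d$ measurements -- random dual bounds\\
\emph{without} a min-max comparison}
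\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic \cite{StoRankd} gave a plain and a lifted \emph{Random duality theory} (RDT) lower bound on the rank $d$ phase retrieval loss at prescribed norm and overlap. The proofs rest on comparison theorems for min-max Gaussian processes. We give a short, self-contained proof of both bounds. The square root of the loss is the distance to a product of spheres. One can therefore interpolate on the unit sphere itself, with no multipliers, truncation, or discretization. A single derivative is computed, and its sign follows from the Cauchy--Schwarz inequality. The law of large numbers then gives the plain bound, and Markov's inequality gives the lifted one. We also prove the accompanying uniqueness assertion in a stronger form: at unit norm, positivity of either bound at a single overlap implies almost sure uniqueness in all sufficiently large dimensions.

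\vspace*{0.2in} \noindent {\bf Index Terms: Phase retrieval; Rank $d$ measurements; Random duality theory; Gaussian interpolation}.

\section{Introduction}
\label{sec:intro}

Fix an integer $d\geq 1$, put $N=dn\geq 3$, and let $A\in\mR^{dm\times N}$ have iid standard normal entries. Split each $\z\in\mR^{dm}$ into the blocks $\z_{(i)}=(\z_i,\z_{m+i},\dots,\z_{(d-1)m+i})^T\in\mR^d$. A unit vector $\bar{\x}\in\mR^N$ is observed through the \emph{rank $d$ measurements}
\begin{equation}
\bar{\y}_i=\|(A\bar{\x})_{(i)}\|^2,\qquad i=1,\dots,m, \label{eq:meas}
\end{equation}
where all norms are Euclidean. The task of phase retrieval (PR) is to find $\bar{\x}$ from $A$ and $\bar{\y}$. We call it \emph{uniquely solvable} if no vector of $\mR^N$ other than $\pm\bar{\x}$ produces the same measurements. Limits are taken as $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$.

\subsection{A first look at the random dual bounds}

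The analysis in \cite{StoRankd} revolves around the smallest loss at squared norm $c$ and overlap $x\in[0,\sqrt{c}]$,
\begin{equation}
\xi(c,x)\triangleq\min_{\|\x\|^2=c,\ \x^T\bar{\x}=x}\ \sum_{i=1}^m\left(\sqrt{\bar{\y}_i}-\|(A\x)_{(i)}\|\right)^2. \label{eq:xi}
\end{equation}
Its main result, the random dual theorem \cite[Theorem 1]{StoRankd}, bounds $\xi(c,x)/N$ from below, with high probability, by a constant $\phi_0$. Its lifted version \cite[Theorem 2]{StoRankd} does the same with a constant $\bar{\phi}_0$. Both theorems also assert that positivity of the constant implies unique solvability.

We prove both theorems. The lower bounds are understood in the usual asymptotic sense, up to an arbitrary $\epsilon>0$. The uniqueness assertion is understood at $c=1$, as in \cite[Lemma 1]{StoRankd}. Without these two conventions the statements are false; see step 4) of Section \ref{sec:plain}.

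\subsection{Relevant prior work}

\topic{Min-max comparisons} The proof in \cite{StoRankd} refers to the rank one case \cite{StoRank1}. There the loss is written as a min-max problem by means of Lagrange multipliers, and Gordon's theorem \cite{Gordon85,Gordon88} is applied. That theorem concerns doubly indexed Gaussian arrays satisfying two opposite sets of covariance inequalities. It extends to compact sets by discretization (see \cite{TOH14}), and unbounded variables such as those of \cite{StoRankd} require a further limiting argument. The resulting dual is evaluated in \cite{StoRankd} through an exchange of minimum and maximum, scalar optimizations, and concentration. The lifted bound is taken from a further comparison theorem \cite{StoBilinear}.

\topic{Lipschitz comparisons} The work closest to our method is that of Khaoulani \cite{Khaoulani}, who proved a comparison inequality for Lipschitz functions of Gaussian vector processes and deduced the Gordon--Chevet inequality from it. The idea of comparing such functions directly should be credited to that paper. Our Lemma \ref{lem:comp} is an inequality of this kind, and it can also be derived from Gordon's theorem. We claim no novelty for the inequality, or for the interpolation method, which goes back to Slepian \cite{Slepian} and Kahane \cite{Kahane}. The auxiliary normal variable in the lemma is Gordon's, and we remove it as in \cite{TOH14}.

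Zhou, Dai, Koehler, and Srebro \cite{ZDKS} used the fact that the rank one PR loss has a Lipschitz square root, and obtained bounds of the same shape as (\ref{eq:phi0}) below. Montanari and Zhou \cite{MZ} proved a related Wasserstein bound for projections of Gaussian data. Both papers rely on Gordon's theorem.

\topic{Uniqueness} Dimension counting shows that $N+1$ generic real measurements determine almost every signal up to sign. See \cite{BCE} for rank one and \cite{HRWX} for prescribed ranks. We include the few lines of this argument that we need.

\subsection{Our contributions}

\begin{itemize}
\item We read off the random dual exactly, in every dimension, as the squared distance between a ball and a product of spheres (Lemma \ref{lem:alg}).
\item We replace the min-max comparison by one interpolation of an integral over the sphere (Lemma \ref{lem:comp}). It has one index and one sign condition, and it needs no nets or truncation. The random dual theorem follows without any concentration inequality (Theorem \ref{thm:plain}).
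\item We obtain the lifted bound from the same lemma, with an exponential tail (Section \ref{sec:lift}).
\item The uniqueness criterion of \cite{StoRankd} involves all overlaps simultaneously, while the bounds treat one overlap at a time. We supply the missing passage, and show that a single overlap is enough (Section \ref{sec:uniq}).
\end{itemize}

\section{Analysis of $\xi(c,x)$ via Lipschitz interpolation}
\label{sec:plain}

By rotational invariance we take $\bar{\x}$ to be the first coordinate vector. Write $A=[\g^{(0)}\ G]$, so that $\g^{(0)}=A\bar{\x}$. Let $\g^{(1)}\in\mR^{dm}$, $\h\in\mR^{N-1}$, and $\zeta\in\mR$ be standard normal, independent of each other and of $A$. Let $\mS$ be the unit sphere of $\mR^{N-1}$, write $a_+=\max(a,0)$, and set
\[
r\triangleq\sqrt{c-x^2},\qquad
\q\triangleq x\g^{(0)}+r\g^{(1)},\qquad
\ell(\z)\triangleq\Big(\sum_{i=1}^m\big(\|\g^{(0)}_{(i)}\|-\|\z_{(i)}\|\big)^2\Big)^{1/2}.
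\]
The feasible points of (\ref{eq:xi}) are $\x=(x,r\bu)$ with $\bu\in\mS$. The \emph{random primal} of \cite{StoRankd} is thus
\begin{equation}
f_{rp}\triangleq\frac{\xi}{N},\qquad \xi=\xi(c,x)=\min_{\bu\in\mS}\ell(x\g^{(0)}+rG\bu)^2. \label{eq:primal}
\end{equation}
With $\phi(\bu,\z,\y)\triangleq\ell(\z)^2+\y^T(\q-\z)+r\|\y\|\h^T\bu$, the \emph{random dual} of \cite{StoRankd} and its version at a fixed radius $r_y>0$ are
\begin{equation}
f_{rd}\triangleq\frac1N\min_{\bu\in\mS,\,\z}\ \sup_{\y\neq0}\phi(\bu,\z,\y),\qquad
\bar{f}_{rd}\triangleq\min_{\bu\in\mS,\,\z}\ \max_{\|\y\|=r_y}\phi(\bu,\z,\y). \label{eq:dual}
\end{equation}

\step{1}{Geometric characterization} The multiplier $\y$ is needed only to state (\ref{eq:dual}), and we eliminate it at once. We use the classical Lipschitz envelope of $\ell^2$,
\[
H(\w)\triangleq\min_{\z}\left(\ell(\z)^2+r_y\|\w-\z\|\right).
\]

\begin{lemma}\label{lem:alg}
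The function $\ell$ is $1$-Lipschitz, $H$ is $r_y$-Lipschitz, and $0\leq H\leq\min(\ell^2,r_y\ell)$. Moreover,
\begin{equation}
f_{rd}=\frac1N\big(\ell(\q)-r\|\h\|\big)_+^2,\qquad \bar{f}_{rd}=H(\q)-rr_y\|\h\|. \label{eq:closed}
\end{equation}
\end{lemma}

\begin{proof}
Minimizing block by block shows that $\ell$ is the distance to the compact set
\[
T=\{\z:\ \|\z_{(i)}\|=\|\g^{(0)}_{(i)}\|\mbox{ for all }i\}.
\]
Hence $\ell$ is $1$-Lipschitz. The function $H$ is a minimum of nonnegative $r_y$-Lipschitz functions. Its two upper bounds come from taking $\z=\w$ and from taking a point of $T$ nearest to $\w$.

The maximum of $\phi$ over $\|\y\|=r_y$ is $\ell(\z)^2+r_y(\|\q-\z\|+r\h^T\bu)$. For all $\z$ and $r_y$ this is smallest when $\h^T\bu=-\|\h\|$, which gives $\bar{f}_{rd}$. For this $\bu$, the supremum over $r_y>0$ is $\ell(\z)^2$ on the ball $\|\z-\q\|\leq r\|\h\|$ and $+\infty$ outside it. The distance from that ball to $T$ is $(\ell(\q)-r\|\h\|)_+$, which gives $f_{rd}$.
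\end{proof}

\step{2}{Interpolating on the sphere} For real random variables, write $X\succeq Y$ if $\mP(X\geq s)\geq\mP(Y\geq s)$ for every $s$. Equivalently, $\mE f(X)\leq\mE f(Y)$ for every nonnegative nonincreasing $f$.

\begin{lemma}\label{lem:comp}
Let $F:\mR^M\to\mR$ be $L$-Lipschitz. If $G\in\mR^{M\times(N-1)}$, $\g\in\mR^M$, $\h\in\mR^{N-1}$, and $\zeta\in\mR$ are independent with iid standard normal entries, then
\begin{equation}
\min_{\bu\in\mS}F(G\bu)+L\zeta\ \succeq\ F(\g)-L\|\h\|. \label{eq:comp}
\end{equation}
\end{lemma}

\begin{proof}
Fix $s\in\mR$. Choose a smooth nonincreasing $\psi$ that is positive on $(-\infty,s)$ and zero on $[s,\infty)$, with $\psi,\psi',\psi''$ bounded. Let $\sigma$ be the uniform probability measure on $\mS$. For $t\in[0,1]$ put
\[
\w_\bu=\sqrt{t}\,G\bu+\sqrt{1-t}\,\g,\qquad
X_\bu=F(\w_\bu)+L\big(\sqrt{t}\,\zeta+\sqrt{1-t}\,\h^T\bu\big),\qquad
Z_t=\int\psi(X_\bu)\,d\sigma(\bu).
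\]
By continuity, $Z_t=0$ exactly when $\min_\bu X_\bu\geq s$. This minimum is the left side of (\ref{eq:comp}) at $t=1$ and the right side at $t=0$. It therefore suffices to prove
\begin{equation}
\mE e^{-Z_1}\geq\mE e^{-Z_0}, \label{eq:goal}
\end{equation}
since replacing $\psi$ by $K\psi$ and letting $K\to\infty$ then gives $\mP(Z_1=0)\geq\mP(Z_0=0)$. In proving (\ref{eq:goal}) we may assume that $F$ is smooth with bounded Hessian, because its mollifications are $L$-Lipschitz and converge to it uniformly.

Set $\p_\bu=\nabla F(\w_\bu)$ and $a_\bu=-\psi'(X_\bu)\geq0$. For $0<t<1$,
\[
\frac{d}{dt}\mE e^{-Z_t}=\frac12\int\mE\left[e^{-Z_t}a_\bu\left(
\frac{\p_\bu^TG\bu}{\sqrt t}-\frac{\p_\bu^T\g}{\sqrt{1-t}}
+\frac{L\zeta}{\sqrt t}-\frac{L\h^T\bu}{\sqrt{1-t}}\right)\right]d\sigma(\bu).
\]
Apply Gaussian integration by parts, $\mE[\gamma f(\gamma)]=\mE f'(\gamma)$, to each entry $\gamma$ of $G,\g,\zeta,\h$ displayed in the parentheses. All the functions $f$ that occur are bounded and have bounded derivatives.

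The derivatives falling on $a_\bu$ and $\p_\bu$ cancel in pairs. Indeed, since $\|\bu\|=1$, the first two fractions each give $e^{-Z_t}\big(a_\bu\Delta F(\w_\bu)-\psi''(X_\bu)\|\p_\bu\|^2\big)$, and the last two each give $-e^{-Z_t}L^2\psi''(X_\bu)$.

For the derivatives falling on the exponential, use $\partial e^{-Z_t}=e^{-Z_t}\int a_\bv\,\partial X_\bv\,d\sigma(\bv)$ with
\[
\nabla_GX_\bv=\sqrt t\,\p_\bv\bv^T,\qquad
\nabla_\g X_\bv=\sqrt{1-t}\,\p_\bv,\qquad
\partial_\zeta X_\bv=\sqrt t\,L,\qquad
\nabla_\h X_\bv=\sqrt{1-t}\,L\bv.
\]
The four fractions give the factors $(\bu^T\bv)\p_\bu^T\p_\bv$, $\p_\bu^T\p_\bv$, $L^2$, and $L^2\bu^T\bv$, respectively. Their alternating sum factorizes, and
\[
\frac{d}{dt}\mE e^{-Z_t}=\frac12\iint\mE\left[e^{-Z_t}a_\bu a_\bv\,
(1-\bu^T\bv)\,(L^2-\p_\bu^T\p_\bv)\right]d\sigma(\bu)\,d\sigma(\bv).
\]
Every factor is nonnegative, as $\|\bu\|=\|\bv\|=1$ and $\|\p_\bu\|,\|\p_\bv\|\leq L$. Since $\mE e^{-Z_t}$ is continuous on $[0,1]$, (\ref{eq:goal}) follows.
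\end{proof}

\step{3}{Deriving the random dual bound} The differences $\delta_i\triangleq\|\g^{(0)}_{(i)}\|-\|\q_{(i)}\|$ are iid, have all moments finite, and satisfy $\ell(\q)^2=\sum_{i=1}^m\delta_i^2$. As in \cite{StoRankd}, let $f_q\triangleq\mE\delta_1^2$.

\begin{theorem}\label{thm:plain}
For every $n$ and every $s\geq0$,
\begin{equation}
\mP(f_{rp}\leq s)\leq2\,\mP(f_{rd}\leq s). \label{eq:finite}
\end{equation}
As $n\to\infty$, $f_{rd}$ converges in probability to
\begin{equation}
\phi_0\triangleq\lim_{n\to\infty}\mE f_{rd}=\left(\sqrt{\frac{\alpha}{d}f_q}-r\right)_+^2. \label{eq:phi0}
\end{equation}
Consequently $\mP(f_{rp}>\phi_0-\epsilon)\to1$ for every $\epsilon>0$, and
\[
\phi_0>0\quad\Longrightarrow\quad\mP(f_{rd}>0)\to1\quad\Longrightarrow\quad\mP(f_{rp}>0)\to1.
\]
\end{theorem}

\begin{proof}
Conditionally on $\g^{(0)}$, apply Lemma \ref{lem:comp} to the $r$-Lipschitz function $F(\w)=\ell(x\g^{(0)}+r\w)$. Averaging over $\g^{(0)}$ gives $\sqrt{\xi}+r\zeta\succeq\ell(\q)-r\|\h\|$. The event $\zeta\leq0$ has probability $1/2$ and is independent of $\xi$. Hence, by (\ref{eq:closed}),
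\[
\tfrac12\mP(f_{rp}\leq s)\leq\mP\big(\sqrt\xi+r\zeta\leq\sqrt{Ns}\big)
\leq\mP\big(\ell(\q)-r\|\h\|\leq\sqrt{Ns}\big)=\mP(f_{rd}\leq s).
\]
The law of large numbers gives $\ell(\q)^2/N\to\alpha f_q/d$ and $\|\h\|^2/N\to1$ in probability. So $f_{rd}$ converges in probability to the right side of (\ref{eq:phi0}). Its mean has the same limit, because $0\leq f_{rd}\leq\ell(\q)^2/N$ and the last variable is bounded in $L^2$. The remaining claims follow from this convergence and (\ref{eq:finite}).
\end{proof}

\step{4}{Double checking the formulation} The two conventions of Section \ref{sec:intro} are necessary. The lower bounds are printed in \cite{StoRankd} as strict inequalities without $\epsilon$. They fail in that form at $c=x=1$, where $f_{rp}$, $\phi_0$, and $\bar{\phi}_0$ all vanish. Assuming $\phi_0>0$ does not help. For $c=4$ and $x=2$ one has $f_{rp}=\|\g^{(0)}\|^2/N$ and $\phi_0=\alpha$, so for $m=n$ the central limit theorem gives $\mP(f_{rp}\geq\phi_0)\to1/2$. The same $c$ and $x$ show that positivity at an arbitrary norm cannot imply uniqueness: if $\alpha<1$, then $\phi_0>0$, yet $A$ has a nontrivial kernel for all large $n$.

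\section{Lifted RDT}
\label{sec:lift}

For $c_3>0$ and $r_y>0$, the lifted quantity of \cite{StoRankd} and its limit are
\begin{equation}
\bar{\phi}_n(c_3,r_y)\triangleq\frac1N\left(\frac{c_3}{2}r^2r_y^2-\frac{1}{c_3}\log\mE e^{-c_3\bar{f}_{rd}}\right),\qquad
\bar{\phi}_0\triangleq\sup_{c_3,\rho>0}\ \liminf_{n\to\infty}\ \bar{\phi}_n(c_3,\rho\sqrt N). \label{eq:liftdef}
\end{equation}
As in the evaluation carried out in \cite[Section 3]{StoRankd}, the radius is held fixed inside $\bar{f}_{rd}$ and the expectation is over all the Gaussian variables. This expectation is finite, since $\bar{f}_{rd}\geq-rr_y\|\h\|$. We have made the scale $r_y=\rho\sqrt N$ explicit and included the optimization over $c_3$. Inequality (\ref{eq:tail}) below holds for all parameter values, so it covers any other scaling as well.

\begin{theorem}\label{thm:lift}
For every $n$ and all $c_3,r_y,\epsilon>0$,
\begin{equation}
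\mP\left(f_{rp}\leq\bar{\phi}_n(c_3,r_y)-\epsilon\right)\leq e^{-c_3\epsilon N}. \label{eq:tail}
\end{equation}
Consequently $\mP(f_{rp}>\bar{\phi}_0-\epsilon)\to1$ for every $\epsilon>0$, and $\bar{\phi}_0>0$ implies $\mP(f_{rp}>0)\to1$.
\end{theorem}

\begin{proof}
Conditionally on $\g^{(0)}$, apply Lemma \ref{lem:comp} to $F(\w)=H(x\g^{(0)}+r\w)$, with $L=rr_y$. Since $H\leq\ell^2$, formulas (\ref{eq:primal}) and (\ref{eq:closed}) give $\xi+rr_y\zeta\succeq\bar{f}_{rd}$. By the independence of $\xi$ and $\zeta$,
\begin{equation}
\mE e^{-c_3\xi}\leq e^{-c_3^2r^2r_y^2/2}\,\mE e^{-c_3\bar{f}_{rd}}=e^{-c_3N\bar{\phi}_n(c_3,r_y)}. \label{eq:laplace}
\end{equation}
Markov's inequality yields (\ref{eq:tail}). By (\ref{eq:laplace}) and Jensen's inequality, $N\bar{\phi}_n\leq\mE\xi\leq mf_q$, so $\bar{\phi}_0<\infty$. To conclude, choose $c_3$ and $\rho$ for which the lower limit in (\ref{eq:liftdef}) exceeds $\bar{\phi}_0-\epsilon/2$, and use (\ref{eq:tail}) with $\epsilon/2$.
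\end{proof}

The comparison holds for each value of $\g^{(0)}$. Thus (\ref{eq:tail}) remains true if the expectation in (\ref{eq:liftdef}) is taken conditionally on $\g^{(0)}$.

\section{Unique solvability}
\label{sec:uniq}

It remains to prove the uniqueness assertion of \cite[Theorems 1 and 2]{StoRankd}. The criterion used there is that $\xi(1,x)>0$ for all $x\in[0,1)$, which is a restatement of uniqueness among unit vectors. Bounds at fixed $x$ do not by themselves give this event. The next theorem gives it, and also excludes solutions of any other norm.

\begin{theorem}\label{thm:uniq}
Let $c=1$, and suppose that $\phi_0>0$ or $\bar{\phi}_0>0$ for at least one $x\in[0,1)$. Then $\alpha>d$, and for all sufficiently large $n$ the PR problem is uniquely solvable with probability one.
\end{theorem}

\begin{proof}
\emph{(i) One block.} Since $x^2+r^2=1$, the pair $({\bf a},{\bf b})=(\g^{(0)}_{(1)},\q_{(1)})$ has density proportional to $\exp\big(-(\|{\bf a}\|^2+\|{\bf b}\|^2-2x\,{\bf a}^T{\bf b})/(2r^2)\big)$. Integrating out the directions shows that the lengths $(\mu,\nu)=(\|{\bf a}\|,\|{\bf b}\|)$ have a density of the form $e^{-(\mu-\nu)^2/(2r^2)}W(\mu\nu)$ with $W\geq0$. The substitution $(\delta,\tau)=(\mu-\nu,\mu\nu)$ maps $(0,\infty)^2$ bijectively onto $\mR\times(0,\infty)$, with Jacobian $\mu+\nu=\sqrt{\delta^2+4\tau}$. So $\delta_1$ has density
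\[
e^{-\delta^2/(2r^2)}\int_0^\infty\frac{W(\tau)}{\sqrt{\delta^2+4\tau}}\,d\tau.
\]
The integral decreases in $|\delta|$. Hence the density of $|\delta_1|$ crosses that of $r|\zeta|$ once, from above, and $r|\zeta|\succeq|\delta_1|$.

\emph{(ii) Positivity forces $\alpha>d$.} By (i), $f_q\leq r^2$. So (\ref{eq:phi0}) gives $\phi_0=0$ when $\alpha\leq d$.

For $\bar{\phi}_0$, put $\lambda=c_3rr_y$ and $j=(m-N+2)_+$. Let $\chi_k$ denote the length of a standard normal vector in $\mR^k$, each such variable being independent of all others. By (i) and the triangle inequality, $r(\chi_{N-2}+\chi_j)\succeq r\chi_m\succeq\ell(\q)$. Lemma \ref{lem:comp} for $F=\|\cdot\|$ and $M=N-2$ gives $\zeta\succeq\chi_{N-2}-\|\h\|$, because the matrix then has a kernel. Using $H\leq r_y\ell$, these two comparisons, and Jensen's inequality, we obtain
\[
\mE e^{-c_3\bar{f}_{rd}}\geq\mE e^{-\lambda(\chi_{N-2}-\|\h\|)}\,\mE e^{-\lambda\chi_j}\geq e^{\lambda^2/2-\lambda\sqrt j}.
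\]
Thus $\bar{\phi}_n(c_3,\rho\sqrt N)\leq r\rho\sqrt{j/N}$. If $\alpha\leq d$, then $j/N\to0$ and $\bar{\phi}_0\leq0$. Under either hypothesis, therefore, $\alpha>d$, and $m>N$ for all large $n$.

\emph{(iii) Uniqueness for $m>N$.} Define $A_i\in\mR^{d\times N}$ by $A_i\x=(A\x)_{(i)}$. Consider the open set of pairs $(A,\x)$ with $\x\neq\pm\bar{\x}$ and $A_i\bar{\x}\neq0$ for all $i$. On this set impose the $m$ equations $\|A_i\x\|^2-\|A_i\bar{\x}\|^2=0$. The gradient of the $i$-th equation with respect to $A_i$ is $2(A_i\x\x^T-A_i\bar{\x}\bar{\x}^T)$. It is nonzero, since its vanishing would force $\x=\theta\bar{\x}$ with $\theta^2=1$. Different equations involve different blocks of $A$, so the $m$ gradients are linearly independent. The solutions therefore form a submanifold of dimension $dmN+N-m<dmN$, whose projection to the space of matrices has Lebesgue measure zero. The matrices with some $A_i\bar{\x}=0$ also form a null set.
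\end{proof}

\section{Conclusion}

The plain and lifted bounds of \cite{StoRankd} are the same Lipschitz comparison, applied once to the square root of the loss and once to the Lipschitz envelope of the loss. Proving that comparison directly on the sphere removes the min-max machinery from both arguments. Together with Theorem \ref{thm:uniq}, this establishes Theorems 1 and 2 of \cite{StoRankd} for every $d$ and $\alpha$. The numerical evaluations in \cite{StoRankd}, and their interpretation as phase transitions of descending algorithms, are separate from those theorems and are not addressed here.

\begin{thebibliography}{99}

\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.}, 20:345--356, 2006.

\bibitem{Gordon85} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.

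\bibitem{Gordon88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mR^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{HRWX} M.~Huang, Y.~Rong, Y.~Wang, and Z.~Xu. Almost everywhere generalized phase retrieval. arXiv:1909.08874, 2019.

\bibitem{Kahane} J.-P.~Kahane. Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens. \emph{Israel J. Math.}, 55:109--110, 1986.

\bibitem{Khaoulani} B.~Khaoulani. A Gordon--Chevet type inequality. arXiv:math/9201231, 1992.

\bibitem{MZ} A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

\bibitem{Slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 41:463--501, 1962.

\bibitem{StoBilinear} M.~Stojnic. Fully bilinear generic and lifted random processes comparisons. arXiv:1612.08516, 2016.

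\bibitem{StoRankd} M.~Stojnic. Phase retrieval with rank $d$ measurements -- \emph{descending} algorithms phase transitions. arXiv:2506.18282, 2025.

\bibitem{StoRank1} M.~Stojnic. Phase transition of \emph{descending} phase retrieval algorithms. arXiv:2506.18275, 2025.

\bibitem{TOH14} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

\bibitem{ZDKS} L.~Zhou, Z.~Dai, F.~Koehler, and N.~Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188, 2023.

\end{thebibliography}

\end{document}
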